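\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bSi}{\mathbf{\Sigma}}
\newcommand{\bLa}{\mathbf{\Lambda}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}

\begin{center}
{\bf\large An elementary proof of the central limit theorem for the noise variance estimator in high-dimensional probabilistic principal component analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper concerns the maximum likelihood estimator of the noise variance in probabilistic principal component analysis, when the dimension grows in proportion to the sample size. \citet{PLY} proved that this estimator is asymptotically normal with an explicit negative bias. We give a short and self-contained proof of their theorem, for every limiting ratio and any fixed number of spikes with arbitrary multiplicities. The fluctuations come from a single chi-squared variable. The bias is found by rotating the data into band form and completing a square. No limit theorem of random matrix theory is used, not even the Mar\v{c}enko--Pastur law. The same argument yields the bias when some spikes lie below the detection threshold.
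\end{abstract}

\section{Introduction}

Principal component analysis separates a few directions of large variance from a background of noise. In its probabilistic version (PPCA), one observes $p$-dimensional vectors
\begin{equation}\label{model}
\bx_i=\bLa\mathbf{f}_i+\mathbf{e}_i+\boldsymbol{\mu},\qquad i=1,\dots,n,
\end{equation}
where $\bLa$ is a $p\times m$ matrix of rank $m$, and the components $\mathbf{f}_i\sim\mathcal N(\mathbf 0,\I_m)$ and errors $\mathbf{e}_i\sim\mathcal N(\mathbf 0,\sigma^2\I_p)$ are all independent. Each observation thus has covariance matrix $\bSi=\bLa\bLa'+\sigma^2\I_p$. Write $\lambda_{n,1}\ge\dots\ge\lambda_{n,p}$ for the eigenvalues of
\[
\bS_n=\frac1{n-1}\sum_{i=1}^n(\bx_i-\bar\bx)(\bx_i-\bar\bx)'.
\]
The maximum likelihood estimator (m.l.e.) of $\sigma^2$ averages all but the $m$ largest of them:
\[
\hs^2=\frac1{p-m}\sum_{i=m+1}^p\lambda_{n,i}.
\]

For fixed $p$, the bias of $\hs^2$ is negligible next to its standard deviation. When $p$ is comparable to $n$, the two have the same order. \citet{PLY} quantified this in a central limit theorem (CLT) and derived a bias-corrected estimator from it. Their proof rests on two substantial results: the CLT for linear spectral statistics \citep{BS04,ZBY}, applied to the trace of $\bS_n$, and the limits of the $m$ largest eigenvalues found by \citet{Baik}.

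The first of these is easily avoided, since the diagonal entries of a Wishart matrix are scaled chi-squared variables. The difficulty lies in the second. For Gaussian data, \citet{Paul} (with $p<n$) and \citet{Nadler} (with one spike) derive the limits from an equation involving the resolvent of the noise block, and \citet{BGN} develop this method in general. Together with the remark on the trace, this is the shortest earlier route to the CLT that we know. It needs the Mar\v{c}enko--Pastur law, the convergence of the largest noise eigenvalue, the concentration of quadratic forms in the resolvent, and the inversion of a Stieltjes transform. A different approach, due to \citet{Peng}, gives non-asymptotic bounds using Slepian's lemma and concentration of measure.

The purpose of this paper is to prove the CLT with none of these tools. From probability we use the rotation invariance of Gaussian vectors, Markov's inequality, the Borel--Cantelli lemma and the classical limit theorems for i.i.d.\ variables. From linear algebra we use the min--max principle. One identity, equation \eqref{square} below, bounds each of the $m$ largest eigenvalues from above and from below. The noise eigenvalues never have to be located, and neither repeated spikes nor the case $p>n$ needs separate treatment.

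Several ingredients are borrowed. The reduction of a Gaussian matrix by successive rotations goes back to \citet{Trotter} and to \citet{Silverstein}, who applied it to the extreme eigenvalues of a Wishart matrix without spikes; see also \citet{DE}. The band form suited to $m$ spikes is due to \citet[Section 2.2]{BV}, who used it for fluctuations near the phase transition. It also appears in \citet{Brooks}, and we reprove it here. The argument closest to ours is that of \citet{HV}, who obtain the top eigenvalue of the Gaussian orthogonal ensemble, and its transition under a rank-one perturbation, from the tridiagonal form. Jacobi parameters of spiked ensembles are also exploited by \citet{NR}. Finally, completing a square around a geometric sequence is a standard device for Jacobi matrices, known as the ground state representation. What we add is the observation that, in the limit of the band form, this device gives both halves of the min--max principle for every spike.

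Section 2 states the theorems of \citet{PLY}. Section 3 describes what the same proof gives for weak components. All proofs are in Section 4, and Section 5 contains closing remarks.

\section{Main results}

Let $\alpha_1\ge\dots\ge\alpha_m>0$ be the non-null eigenvalues of $\bLa\bLa'$, repeated according to multiplicity, so that
\[
\mathrm{spec}(\bSi)=(\alpha_1+\sigma^2,\dots,\alpha_m+\sigma^2,\underbrace{\sigma^2,\dots,\sigma^2}_{p-m}).
\]
Throughout, $m\ge1$, $\sigma^2$ and the $\alpha_i$ are fixed, while $n\to\infty$ and $c_n=p/(n-1)\to c\in(0,\infty)$. The standing assumption of \citet[Section 2]{PLY} is that every spike exceeds the detection threshold:
\begin{equation}\label{detect}
\alpha_m>\sigma^2\sqrt c.
\end{equation}
Their main theorem is the following.

\begin{theorem}\label{T1}
In the Gaussian model \eqref{model}, under condition \eqref{detect},
\[
\frac{p-m}{\sigma^2\sqrt{2c}}\,(\hs^2-\sigma^2)+b(\sigma^2)\tod\mathcal N(0,1),
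\qquad
b(\sigma^2)=\sqrt{\frac c2}\Big(m+\sum_{i=1}^m\frac{\sigma^2}{\alpha_i}\Big).
\]
\end{theorem}

To remove the bias, let $\widehat b$ be any consistent estimator of $b(\sigma^2)$ and put
\[
\hs_*^2=\hs^2+\frac{\widehat b\,\sqrt{2c_n}}{p-m}\,\hs^2 .
\]
Theorem \ref{T1} shows that $\hs^2$ is consistent. The choice $\widehat b=b(\hs^2)$ of \citet{PLY} is therefore allowed, with the $\alpha_i$ either known or consistently estimated.

\begin{theorem}\label{T2}
Under the conditions of Theorem \ref{T1},
\[
\frac{p-m}{\sigma^2\sqrt{2c_n}}\,(\hs_*^2-\sigma^2)\tod\mathcal N(0,1).
\]
\end{theorem}

\section{Application to weak principal components}

Condition \eqref{detect} enters our proof of Theorem \ref{T1} only in the final evaluation of a constant. Dropping it gives the next statement, which can also be deduced from \citet{Baik}.

\begin{theorem}\label{T3}
Without condition \eqref{detect}, Theorem \ref{T1} remains true provided that, for each $i$ with $\alpha_i\le\sigma^2\sqrt c$, the term $\sigma^2/\alpha_i$ in $b(\sigma^2)$ is replaced by $(2\sqrt c-\alpha_i/\sigma^2)/c$.
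\end{theorem}

Since $1/a-(2\sqrt c-a)/c=(\sqrt c-a)^2/(ac)$, the formula of Theorem \ref{T1} is still correct at the threshold. It overstates the size of the bias as soon as one spike lies strictly below.

\section{Proofs}

\subsection{Useful results on Gaussian matrices}

Dividing the data by $\sigma$ replaces $\hs^2$ by $\hs^2/\sigma^2$ and $\alpha_i$ by $\alpha_i/\sigma^2$. Rotating the data does not change the sample eigenvalues. We therefore assume from now on that
\[
\sigma^2=1,\qquad \bSi=\mathrm{diag}(1+\alpha_1,\dots,1+\alpha_m,1,\dots,1).
\]
Put $N=n-1$, and let the columns of the $n\times N$ matrix $\mathbf H$ be an orthonormal basis of the orthogonal complement of $(1,\dots,1)'$. Then $\Z=\bSi^{-1/2}(\bx_1,\dots,\bx_n)\mathbf H$ is a $p\times N$ \emph{standard Gaussian matrix}, meaning that its entries are i.i.d.\ $\mathcal N(0,1)$, and
\begin{equation}\label{wishart}
\bS_n=N^{-1}\bSi^{1/2}\Z\Z'\bSi^{1/2}.
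\end{equation}

In suitable bases, $N^{-1/2}\bSi^{1/2}\Z$ has a simple deterministic limit. Let $\ell^2$ be the space of real square-summable sequences $x=(x_1,x_2,\dots)$, and write $|x|=(|x_1|,|x_2|,\dots)$. Define a bounded operator $\A$ on $\ell^2$ by
\[
\A x=\big(\sqrt{1+\alpha_1}\,x_1,\ \dots,\ \sqrt{1+\alpha_m}\,x_m,\ \ \sqrt c\,x_1+x_{m+1},\ \sqrt c\,x_2+x_{m+2},\ \dots\big).
\]
The following proposition is proved in Subsection \ref{compl}.

\begin{proposition}\label{P1}
There are random finite-rank operators $\A_n$ on $\ell^2$ and random numbers $\varepsilon_n$ with the following properties. The non-null eigenvalues of $\A_n'\A_n$ are those of $\bS_n$, with the same multiplicities. Almost surely, $\varepsilon_n\to0$ and, for all $x\in\ell^2$,
\begin{gather}
\|\A_nx\|\le\big\|\A|x|\big\|+\varepsilon_n\|x\|,\label{dom}\\
\A_nx\longrightarrow\A x.\label{strong}
\end{gather}
\end{proposition}

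\subsection{Proof of Theorem \ref{T1}}

Let $\psi(t)=(1+t)(1+c/t)$ and $t_k=\max(\alpha_k,\sqrt c)$. We first show that
\begin{equation}\label{limit}
\lambda_{n,k}\longrightarrow\psi(t_k)\quad\text{almost surely},\qquad 1\le k\le m.
\end{equation}

\noindent{\bf Completing the square.} For $t>0$ and real $u,v$,
\[
(\sqrt c\,u+v)^2=\Big(c+\frac ct\Big)u^2+(1+t)v^2-t\Big(v-\frac{\sqrt c}{t}\,u\Big)^2 .
\]
Sum this over $(u,v)=(x_j,x_{j+m})$, $j\ge1$, and add $\sum_{i\le m}(1+\alpha_i)x_i^2$. For every unit vector $x\in\ell^2$, we obtain
\begin{equation}\label{square}
\|\A x\|^2=\psi(t)+\sum_{i=1}^m(\alpha_i-t)x_i^2-t\sum_{j\ge1}\Big(x_{j+m}-\frac{\sqrt c}{t}\,x_j\Big)^2 .
\end{equation}

\noindent{\bf Upper bound.} Take $t=t_k$, so that $\alpha_i\le t$ for $i\ge k$. If $x$ is a unit vector with $x_1=\dots=x_{k-1}=0$, then \eqref{square} applied to $|x|$ gives $\big\|\A|x|\big\|^2\le\psi(t_k)$. These constraints define a subspace of codimension $k-1$. By the min--max principle and \eqref{dom},
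\[
\sqrt{\lambda_{n,k}}\le\sqrt{\psi(t_k)}+\varepsilon_n .
\]

\noindent{\bf Lower bound.} Take $t>t_k$, and let $E$ be the space of sequences satisfying
\[
x_i=0\quad(k<i\le m),\qquad x_{j+m}=\frac{\sqrt c}{t}\,x_j\quad(j\ge1).
\]
Since $\sqrt c/t<1$, this is a $k$-dimensional subspace of $\ell^2$, parametrized by $x_1,\dots,x_k$. For a unit vector $x\in E$, summing a geometric series gives $\sum_{i\le k}x_i^2=1-c/t^2$, and the last sum in \eqref{square} vanishes. As $E$ has finite dimension, the convergence \eqref{strong} is uniform on its unit sphere. The min--max principle now gives
\[
\liminf_{n\to\infty}\lambda_{n,k}\ \ge\min_{x\in E,\ \|x\|=1}\|\A x\|^2\ \ge\ \psi(t)+(\alpha_k-t)\Big(1-\frac c{t^2}\Big).
\]
Let $t\downarrow t_k$. One of the two factors in the last product tends to $0$, and \eqref{limit} follows.

\medskip
\noindent{\bf Asymptotic distribution of $\hs^2$.} Let $s_{ii}$ be the diagonal entries of $\bS_n$. They have the same sum as the eigenvalues, so
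\begin{equation}\label{split}
(p-m)(\hs^2-1)=\sum_{i=m+1}^p(s_{ii}-1)-\sum_{k=1}^m(\lambda_{n,k}-s_{kk}).
\end{equation}
By \eqref{wishart}, the first sum is $N^{-1}\sum_{i>m}\sum_{j\le N}(Z_{ij}^2-1)$. Its $N(p-m)$ terms are i.i.d.\ and centred, and its variance is $2(p-m)/N\to2c$. By the classical CLT it converges in distribution to $\mathcal N(0,2c)$. By the law of large numbers, $s_{kk}\to1+\alpha_k$ in probability. In view of \eqref{limit}, the second sum thus converges in probability to
\begin{equation}\label{bias}
\sum_{k=1}^m\{\psi(t_k)-1-\alpha_k\}.
\end{equation}
Under \eqref{detect} we have $t_k=\alpha_k$, and \eqref{bias} equals $c\sum_{k\le m}(1+1/\alpha_k)=\sqrt{2c}\,b(1)$. Divide \eqref{split} by $\sqrt{2c}$ and apply Slutsky's lemma. \qed

\subsection{Proof of Theorem \ref{T2}}

With $\sigma^2=1$, the statistic in question is
\[
\frac{p-m}{\sqrt{2c_n}}\,(\hs^2-1)+\widehat b\,\hs^2 .
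\]
By Theorem \ref{T1}, the first term converges in distribution to $\mathcal N(-b(1),1)$ and the second converges in probability to $b(1)$. Slutsky's lemma applies again. \qed

\subsection{Proof of Theorem \ref{T3}}

Condition \eqref{detect} was not used in deriving \eqref{bias}. If $\alpha_k\le\sqrt c$, the $k$th term of that sum is $(1+\sqrt c)^2-1-\alpha_k=c\{1+(2\sqrt c-\alpha_k)/c\}$. \qed

\subsection{Complementary proofs}\label{compl}

\subsubsection*{Proof of Proposition \ref{P1}}

\noindent{\bf The band form} \citep{BV}. We claim that, for a standard Gaussian matrix $\Z$ of any size $p\times N$, there are random orthogonal matrices $\U$ and $\V$, with $\U$ fixing the first $\min(m,p)$ coordinate vectors, such that $\B=\U\Z\V$ has the following form. It vanishes outside the band $0\le i-j\le m$, it is nonnegative on the two outer diagonals of the band, and within the band
\begin{equation}\label{band}
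B_{ij}^2\sim\chi^2_{d_{ij}},\qquad
d_{ij}=\begin{cases}
N-i+1,& i=j,\\
1,& j<i<j+m,\\
p-i+1,& i=j+m.
\end{cases}
\end{equation}

We use induction on $\min(p,N)$, the claim being void for an empty matrix. Multiply $\Z$ on the right by an orthogonal matrix, depending only on the first row, that turns this row into $(\chi_N,0,\dots,0)$. By independence and rotation invariance, the other rows still form a standard Gaussian matrix. Next, if $p>m$, apply to rows $m+1,\dots,p$ an orthogonal matrix, depending only on the first column, that turns their first entries into $(\chi_{p-m},0,\dots,0)'$. The first row and column now have the required form. For the same reason as before, deleting them leaves a standard Gaussian matrix of size $(p-1)\times(N-1)$, to which we apply the induction hypothesis. This mixes only columns $2,\dots,N$, where the first row vanishes, and rows $m+2,\dots,p$, where the first column vanishes. The claim follows.

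Set $\A_n=N^{-1/2}\bSi^{1/2}\B$. Since $\U$ commutes with $\bSi^{1/2}$, \eqref{wishart} gives $\A_n\A_n'=\U\bS_n\U'$, which proves the assertion on eigenvalues. We pad $\A_n$ with zeros to regard it as an operator on $\ell^2$.

\medskip
\noindent{\bf Passage to the limit.} Let $\delta_n$ be the maximum of $|B_{ij}^2-d_{ij}|/N$ over the band. We have $\mathbb E(\chi_d^2-d)^6\le Cd^3$ for an absolute constant $C$. Indeed, $\chi_d^2-d$ is a sum of $d$ centred i.i.d.\ variables, and in its sixth power only the terms with at most three distinct indices can have nonzero mean. The band has at most $(m+1)N$ entries, each with $d_{ij}\le\max(p,N)=O(N)$. For every $\eta>0$, Markov's inequality therefore gives
\[
\mathbb P(\delta_n>\eta)\le(m+1)N\cdot\frac{O(N^3)}{(\eta N)^6}=O(N^{-2}).
\]
By the Borel--Cantelli lemma, $\delta_n\to0$ almost surely. We work on this event.

In the three cases of \eqref{band}, $d_{ij}/N$ is at most $1$, $1/N$ and $c_n$, respectively. Hence, throughout the band,
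\[
|(\A_n)_{ij}|\le A_{ij}+\gamma_n,\qquad
\gamma_n=\big\{(1+\alpha_1)(\delta_n+N^{-1}+|c_n-c|)\big\}^{1/2}\longrightarrow0 .
\]
The infinite matrix with ones on the band and zeros elsewhere is a sum of $m+1$ shifts, so its norm is at most $m+1$. This proves \eqref{dom} with $\varepsilon_n=(m+1)\gamma_n$.

For fixed $(i,j)$, the ratio $d_{ij}/N$ tends to $1$, $0$ and $c$ in the same three cases. So each column of $\A_n$, being supported on $m+1$ fixed positions, converges to the corresponding column of $\A$. This is \eqref{strong} for finitely supported $x$. Such vectors are dense in $\ell^2$, and $\|\A_n\|\le\|\A\|+\varepsilon_n$ by \eqref{dom}, so \eqref{strong} holds for all $x$. \qed

\section{Conclusions}

We have proved the CLT of \citet{PLY}, in its full generality, from classical facts alone. The decomposition \eqref{split} accounts for both of its constants. The variance is that of the sum of squares of the $p-m$ pure noise coordinates. The bias is the amount by which the $m$ largest eigenvalues exceed the sample variances of the $m$ signal coordinates, and the identity \eqref{square} evaluates this excess on either side of the detection threshold. The Gaussian assumption, which is part of the original theorem, is essential to the band form. For non-Gaussian data, general results such as those of \citet{Baik} are still needed.

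\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(2004)]{BS04}
Z.~D. Bai and J.~W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.}, 32:553--605, 2004.

\bibitem[Baik and Silverstein(2006)]{Baik}
J.~Baik and J.~W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.}, 97:1382--1408, 2006.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{BGN}
F.~Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227:494--521, 2011.

\bibitem[Bloemendal and Vir\'ag(2016)]{BV}
A.~Bloemendal and B.~Vir\'ag. Limits of spiked random matrices II. \emph{Ann. Probab.}, 44:2726--2769, 2016.

\bibitem[Brooks(2024)]{Brooks}
T.~G. Brooks. Sampling spiked Wishart eigenvalues. arXiv:2410.05280, 2024.

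\bibitem[Dumitriu and Edelman(2002)]{DE}
I.~Dumitriu and A.~Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43:5830--5847, 2002.

\bibitem[Holcomb and Vir\'ag(2017)]{HV}
D.~Holcomb and B.~Vir\'ag. A short introduction to operator limits of random matrices. Lecture notes, PCMI Summer Session on Random Matrices, 2017.

\bibitem[Nadler(2008)]{Nadler}
B.~Nadler. Finite sample approximation results for principal component analysis: a matrix perturbation approach. \emph{Ann. Statist.}, 36:2791--2817, 2008.

\bibitem[Noiry and Rouault(2020)]{NR}
N.~Noiry and A.~Rouault. Large deviations for spectral measures of some spiked matrices. arXiv:2009.12541, 2020.

\bibitem[Passemier et~al.(2013)]{PLY}
D.~Passemier, Z.~Li and J.~Yao. On estimation of the noise variance in high-dimensional probabilistic principal component analysis. arXiv:1308.3890, 2013.

\bibitem[Paul(2007)]{Paul}
D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica}, 17:1617--1642, 2007.

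\bibitem[Peng(2012)]{Peng}
M.~Peng. Eigenvalues of deformed random matrices. arXiv:1205.0572, 2012.

\bibitem[Silverstein(1985)]{Silverstein}
J.~W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Ann. Probab.}, 13:1364--1368, 1985.

\bibitem[Trotter(1984)]{Trotter}
H.~F. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o}. \emph{Adv. Math.}, 54:67--82, 1984.

\bibitem[Zheng et~al.(2015)]{ZBY}
S.~Zheng, Z.~D. Bai and J.~Yao. Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. \emph{Ann. Statist.}, 43:546--591, 2015.

\end{thebibliography}

\end{document}
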